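\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsthm,amsmath,a4wide}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{Hyp}{Hypothesis}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oX}{\overline{X}}
\DeclareMathOperator*{\osc}{osc}

\begin{document}
\title{\textbf{Pathwise domination of fractional martingales by fractional integrals, and endpoint deviation bounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{0.9\textwidth}
\begin{center}\textbf{Abstract}\end{center}
Let $M$ be a continuous local martingale with $d\langle M\rangle_t=\xi_t^2dt$ and let $0<H<1$. We prove that the fractional martingale $\int_0^t(t-s)^{H-1/2}dM_s$ is bounded, almost surely and at all times, by the ordinary fractional integral of order $H$ of an adapted process $g$ such that $\EE\int g^p\le C\,\EE\int|\xi|^p$ for $2<p<\infty$. For $H<1/2$, a Lorentz space version of this bound gives scale invariant Bernstein and upper Burkholder--Davis--Gundy inequalities in terms of the norm of $\xi$ in $L^{1/H,1}$. No weaker bound on the decreasing rearrangement of an adapted integrand guarantees bounded paths, although $L^{1/H,2}$ is enough for deterministic integrands. For bounded $\xi$ and $H\ne1/2$ we find the exact growth of the $1/H$-variation that ensures the strong law of large numbers. We also obtain an endpoint continuity criterion for the stochastic heat equation.
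\medskip\hrule\smallskip
{\footnotesize\textbf{Keywords:} fractional martingales, maximal inequality, Lorentz spaces, law of large numbers\\
\textbf{AMS Subject classifications:} 60G22, 60G44, 60E15, 60H15, 46E30}
\end{minipage}
\end{center}

\section{Introduction}
Fractional martingales were defined by Hu, Nualart and Song \cite{hns}. Given $\alpha\in(-\frac12,\frac12)$ and a continuous local martingale $M$ with $d\langle M\rangle_t=\xi_t^2dt$, one sets
\begin{equation}\label{def}
X_t=M^{(\alpha)}_t=\int_0^t(t-s)^\alpha\,dM_s,\qquad H=\alpha+\tfrac12,\qquad\beta=1/H .
\end{equation}
Under an integrability assumption, the $\beta$-variation of $X$ is a constant multiple of $\int_0^t|\xi_s|^\beta ds$. When $\alpha=0$ this is the bracket, which governs the size of $X$ through Bernstein's inequality, the Burkholder--Davis--Gundy (BDG) inequalities and the strong law of large numbers. Saussereau \cite{s} looked for counterparts of the first and the last when $\alpha\ne0$.

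The difficult case is $\alpha<0$, where the kernel is singular and even the boundedness of the paths is in question. There the deviation bounds of \cite{s} require $\xi\in L^p$ with $p>\beta$, and so do the moment inequalities of Decreusefond \cite{d} and Pannier \cite{p}. The sharp chaining bounds of Cox and van Winden \cite{cw} start from a prescribed modulus of continuity in the parameter $t$. These results leave out $p=\beta$, which is the exponent dictated by scaling.

Our main result reduces upper bounds for $X$ to deterministic ones. In Theorem \ref{dom} we construct an adapted process $g$, no larger than $\xi$ in the mean in $L^p$ for $2<p<\infty$ and in a range of Lorentz spaces, such that almost surely
\begin{equation}\label{main}
\Big|\int_0^t(t-s)^{H-1/2}\,dM_s\Big|\le C\int_0^t(t-s)^{H-1}g_s\,ds\qquad\text{for all }t>0 .
\end{equation}
One cannot obtain $g$ by fractional differentiation, since Brownian motion has no half derivative in $L^2$. Nevertheless \eqref{main} says that, for questions of size, stochastic integration is worth a full half order of integration.

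For $\alpha<0$ this gives Bernstein and BDG inequalities in which the bracket is replaced by the norm of $\xi$ in the Lorentz space $L^{\beta,1}$ (Theorem \ref{bern}). A variance computation suggests that the larger space $L^{\beta,2}$ should do, and we prove that it does for deterministic integrands. For adapted integrands, however, $L^{\beta,1}$ is optimal (Theorem \ref{conv}). The reason is the following strategy. After a burst of noise, wait a short time if the burst went up and a longer time if it went down, and then start a new burst at a much smaller scale. As the kernel decreases, each scale contributes a positive mean, so the scales add up in $\ell^1$ instead of $\ell^2$.

Several consequences follow. For $\alpha<0$ and integrands in the Lorentz spaces just mentioned, fractional martingales satisfy exactly the same rearrangement invariant Sobolev inequalities as the fractional integral of order $H$, and no functional of the bracket yields a two-sided BDG inequality. For bounded integrands, the strong law of large numbers holds as soon as the $\beta$-variation grows faster than $\log t$ when $\alpha<0$, or faster than $t^{2\alpha}\log\log t$ when $\alpha>0$, and both thresholds are exact. Finally, the stochastic heat equation on $\RR^d$ has a continuous solution when its noise coefficient is in $L^{d+2,1}$, but not in general when it is in $L^{d+2,q}$ with $q>1$. This is a stochastic counterpart of Stein's theorem \cite{st}, at the endpoint of the range $p>d+2$ of the $L^p$ theory \cite{k}.

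A gap between deterministic and adapted integrands was recently found by Veraar and van Winden \cite{vw}, by different means, for stochastic convolutions with certain semigroups on Hilbert spaces. The idea of accumulating gains over geometric scales appears in Rogers' arbitrage for fractional Brownian motion \cite{r}. The summation over scales in Lemma \ref{dist} is akin to the one behind Jawerth's embedding \cite{j}, and we pass from first moments to Gaussian tails by the drift and entropy method of \cite{bd,l}.

Section \ref{nota} contains the statements. The three theorems are proved in Sections \ref{pdom}--\ref{pconv}, and the last two applications in Sections \ref{plln} and \ref{pheat}.

\section{Notations and main results}\label{nota}
We work on a filtered probability space $(\Omega,\FF,(\FF_t)_{t\ge0},\PP)$ satisfying the usual conditions.
\begin{Hyp}\label{hyp}
$M$ is a continuous local martingale with $M_0=0$ and $\langle M\rangle_t=\int_0^t\xi_s^2ds$, where $\xi$ is progressively measurable.
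\end{Hyp}
This hypothesis is in force throughout. Whenever we construct an integrand $\xi$, it is understood that $M=\int\xi\,dW$ for a Brownian motion $W$. We extend $M$ and $\xi$ by $0$ to negative times, with $\FF_t=\FF_0$ for $t<0$.

For $k\in C^1(0,\infty)$ and $\delta>0$, the integral $\int_0^{t-\delta}k(t-s)dM_s$ is a pathwise Riemann--Stieltjes integral and is continuous in $t$. We define $\int_0^tk(t-s)dM_s$ as its limit when $\delta\downarrow0$, and as $0$ if there is no limit. At a fixed $t$ where the It\^o integral exists, the two agree almost surely. The process $X$ in \eqref{def} is understood in this way. We put
\[
\oX_t=\sup_{s\le t}|X_s|,\qquad A_t=\int_0^t|\xi_s|^\beta ds,\qquad I^Hf(t)=\int_0^t(t-s)^{H-1}f(s)\,ds .
\]
If $\xi$ is bounded, the $\beta$-variation of $X$ on $[0,t]$ is $\langle X\rangle_{\beta,t}=c_\alpha A_t$ with $c_\alpha>0$ \cite[Theorem 2.6]{hns}.

Lebesgue measure is denoted by $|\cdot|$, and $f^*$ is the nonincreasing rearrangement of $|f|$. For a process, it is taken in the time variable with $\omega$ fixed. The Lorentz space $L^{p,q}$ is defined by
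\begin{equation}\label{lor}
\|f\|_{p,q}^q=\int_0^\infty\big(r^{1/p}f^*(r)\big)^q\frac{dr}r=p\int_0^\infty y^{q-1}|\{|f|>y\}|^{q/p}dy .
\end{equation}
It increases with $q$, and $L^{p,p}=L^p$. We write $\|f\|_{p,q;t}=\|f\one_{[0,t]}\|_{p,q}$. The inequality $\int|f_1f_2|\le\int f_1^*f_2^*$ will be used freely; see \cite{bs} for these notions. The positive constants $c,C$ may depend on the exponents, but never on the martingale or on the probability space.

\begin{theo}\label{dom}
Fix $\eps\in(0,\frac12]$. There is a progressively measurable process $g$, with values in $[0,\infty]$, which has the following properties.
\begin{itemize}
\item[(i)] Almost surely, for every $k\in C^1(0,\infty)$ and every $t>0$,
\begin{equation}\label{gen}
\Big|\int_0^tk(t-s)dM_s\Big|\le C\int_0^tk^\sharp(t-s)g_s\,ds,\qquad
k^\sharp(r)=r^{\eps-1}\int_0^{4r}\frac{|k(h)|+h|k'(h)|}{h^{1/2+\eps}}\,dh .
\end{equation}
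Here $C$ is absolute, and the limit defining the left side exists whenever the right side is finite. In particular, \eqref{main} holds for every $H\in(\eps,1)$.
\item[(ii)] If $2<p<\infty$ and $0<q\le p$, then for every stopping time $\tau\le\infty$,
\begin{equation}\label{size}
\EE\|g\|_{p,q;\tau}^q\le C_{\eps,p,q}\,\EE\|\xi\|_{p,q;\tau}^q .
\end{equation}
\end{itemize}
\end{theo}

\begin{rem}
Since the bound is pathwise, kernels and test measures may be chosen after seeing the whole path. For example, let $2<p<\beta$ and $p<r<\infty$, with $\gamma=r(1/p-H)\le1$. Adams' trace inequality \cite[Theorem 7.2.2]{ah} states that $\|I^Hf\|_{L^r(\nu)}\le C\|f\|_p$ for all measures $\nu$ such that $\nu(J)\le|J|^\gamma$ on every interval $J$. Hence $\EE\sup_\nu\|X\|_{L^r(\nu)}^p\le C\,\EE\int_0^\infty|\xi_s|^pds$, in a range where $X$ may be unbounded.

The restriction $p>2$ is needed. By Hardy's inequality $\|t^{-H}I^Hf\|_2\le C\|f\|_2$, the case $p=q=2$ would bound $\EE\int_0^\infty t^{-2H}X_t^2dt$, which is infinite for $\xi=\one_{[0,1]}$.
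\end{rem}

For $\alpha<0$ we introduce
\begin{equation}\label{GV}
\Gamma_t=\|\xi\|_{\beta,1;t},\qquad V_t=\sup_{u\le t}\int_0^u(u-s)^{2\alpha}\xi_s^2ds\le\|\xi\|_{\beta,2;t}^2\le H\,\Gamma_t^2 .
\end{equation}
The last inequality holds because $r^Hf^*(r)\le H\|f\|_{\beta,1}$.

\begin{theo}\label{bern}
Let $\alpha<0$ and suppose that $\Gamma_t<\infty$ almost surely for every $t$. Then $X$ has continuous paths. There is a constant $C$, depending only on $\alpha$, such that for all $u,v>0$,
\begin{equation}\label{tail}
\PP\big(\exists\,t\ge0:\ \oX_t\ge C\,\Gamma_t+u,\ V_t\le v\big)\le\exp\Big(-\frac{u^2}{2v}\Big),
\end{equation}
and such that for every stopping time $\tau$ and every $p\ge1$,
\begin{equation}\label{bdg}
\|\oX_\tau\|_{L^p(\Omega)}\le C\sqrt p\,\|\Gamma_\tau\|_{L^p(\Omega)} .
\end{equation}
\end{theo}

The next theorem is the converse.

\begin{theo}\label{conv}
Let $\alpha<0$, $T>0$, and let $f\in L^2(0,T)$ be nonnegative and nonincreasing. Call $\xi$ admissible if it vanishes after $T$ and $\xi^*\le f$ on $(0,T)$ almost surely. The constants $c,\eta,C$ below depend only on $\alpha$.
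\begin{itemize}
\item[(i)] There is an admissible $\xi$, adapted to the filtration of $W$, such that
\begin{equation}\label{low}
\EE\,(X\one_{[0,T]})^*(\eta t)\ge c\int_t^Tr^{H-1}f(r)\,dr\qquad\text{for all }0<t<T .
\end{equation}
In particular $\EE\oX_T\ge c\|f\|_{\beta,1}$ if $f\in L^{\beta,1}$.
\item[(ii)] If $f\notin L^{\beta,1}$, there is an admissible $\xi$, adapted to the filtration of $W$, for which $X$ is almost surely unbounded on the rational points of $[0,T]$.
\item[(iii)] The process $X$ has a continuous modification on $[0,T]$ for every deterministic admissible $\xi$ if and only if $f\in L^{\beta,2}$. For such $\xi$ and $f$, this modification satisfies $\EE\oX_T\le C\|f\|_{\beta,2}$.
\end{itemize}
\end{theo}

Theorems \ref{dom} and \ref{conv} together give a transference principle.

\begin{prop}\label{transfer}
Let $\alpha<0$, $2<p<\infty$, $1\le q\le p$, and let $Y$ be a rearrangement invariant Banach function space on a finite interval $(0,T)$. The following are equivalent, with constants that may depend on $Y$ and $T$.
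\begin{itemize}
\item[(a)] $\EE\|X\|_Y^q\le C\,\EE\|\xi\|_{p,q;T}^q$ for every $M$ satisfying Hypothesis \ref{hyp}, on any filtered space.
\item[(b)] $I^H$ is bounded from $L^{p,q}(0,T)$ to $Y$.
\end{itemize}
\end{prop}
\begin{proof}
Theorem \ref{dom} shows that (b) implies (a). Assume (a), let $f\in L^{p,q}(0,T)$ and put $F(r)=\frac1r\int_0^rf^*$. Hardy's inequality gives $\|F\|_{p,q}\le C\|f\|_{p,q}$, and O'Neil's convolution inequality \cite{o} gives, for $t<T$,
\[
(I^Hf)^*(t)\le C\int_t^\infty r^{H-1}F(r)dr\le C\int_t^Tr^{H-1}F(r)dr+C\|f\|_{p,q} .
\]
Apply Theorem \ref{conv}(i) to $F$. By Minkowski's inequality and the boundedness of dilations on $Y$, the $Y$-norm of the last integral is at most $C\,\EE\|X\|_Y$. By (a), this is at most $C\|F\|_{p,q}$.
\end{proof}

One might hope to replace $\Gamma$ by a finer functional for which \eqref{bdg} can be reversed. This is impossible.

\begin{prop}\label{notwo}
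Let $\alpha<0$ and $p\ge1$. There is no nonnegative measurable functional $\Phi$ of the path of $\langle M\rangle$ such that $c\,\EE\Phi(\langle M\rangle)\le\EE\oX_1^p\le C\,\EE\Phi(\langle M\rangle)$ for all $M$ with bounded $\xi$, on any filtered space.
\end{prop}
\begin{proof}
Take $T=1$ and $f(r)=(r\vee e^{-n})^{-H}$, so that $\|f\|_{\beta,1}\ge n$ and $\|f\|_{\beta,2}\le C\sqrt n$. The integrand $\xi$ of Theorem \ref{conv}(i) gives $\EE\oX_1^p\ge cn^p$. Now integrate the same $\xi$ against a Brownian motion independent of $W$. The bracket is unchanged. But Theorem \ref{conv}(iii), applied conditionally on $W$, and the equivalence of Gaussian moments now give $\EE\oX_1^p\le Cn^{p/2}$.
\end{proof}

We come back to the $\beta$-variation. Let $\alpha<0$, $|\xi|\le1$, $0<a\le t$ and $L=1+\log(t/a)$. Suppose that $s\le t$ and $A_s\le a$. Split the first integral in \eqref{lor} at $r=a$ and use H\"older's inequality on $(a,t)$. This gives $\Gamma_s\le Ca^HL^{1-H}$ and $V_s\le Ca^{2H}L^{1-2H}$. So \eqref{tail} yields, for $x>0$,
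\begin{equation}\label{var}
\PP\Big(\exists\,s\le t:\ \oX_s\ge Ca^H\big(L^{1-H}+xL^{1/2-H}\big),\ A_s\le a\Big)\le e^{-x^2}.
\end{equation}
This leads to the exact condition for the law of large numbers.

\begin{prop}\label{lln}
Put $\ell(t)=\log t$ if $\alpha<0$, and $\ell(t)=t^{2\alpha}\log\log t$ if $\alpha>0$. If $\xi$ is bounded, then
\[
\lim_{t\to\infty}\frac{\oX_t}{\langle X\rangle_{\beta,t}}=0\quad\text{almost surely on the event}\quad\Big\{\lim_{t\to\infty}\frac{\langle X\rangle_{\beta,t}}{\ell(t)}=\infty\Big\}.
\]
On the other hand, for each $\alpha\neq0$ and $K>0$ there is a bounded adapted $\xi$ such that, almost surely, $\liminf_{t\to\infty}\langle X\rangle_{\beta,t}/\ell(t)\ge K$ and $\limsup_{t\to\infty}\oX_t/\langle X\rangle_{\beta,t}>0$.
\end{prop}

\begin{rem}
Proposition 2 in the arXiv version of \cite{s} states the weak law, for every $\alpha$, when $\langle X\rangle_{\beta,t}/t^a\to\infty$ for some $a>0$. For $\alpha<0$ this is contained in Proposition \ref{lln}. For $\alpha>0$ one cannot allow $a<2\alpha$. Indeed, if $\xi=\one_E$ with $|E\cap[0,t]|\sim t^b$ and $a<b<2\alpha$, then $X_t/t^b$ is Gaussian with variance tending to infinity.
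\end{rem}

Our last application uses the general kernels in \eqref{gen}. Let $(W^n)$ be independent Brownian motions, and let $\xi=(\xi^n(s,y))_n$ be a progressively measurable $\ell^2$-valued field on $\RR_+\times\RR^d$. With $p_t(z)=(2\pi t)^{-d/2}e^{-|z|^2/2t}$, the mild solution of $du=\frac12\Delta u\,dt+\sum_n\xi^ndW^n$, $u(0,\cdot)=0$, is
\begin{equation}\label{mild}
u(t,x)=\sum_n\int_0^t\big(p_{t-s}*\xi^n(s,\cdot)\big)(x)\,dW^n_s .
\end{equation}
The Lorentz norms of such a field are those of $|\xi|_{\ell^2}$ on $\RR_+\times\RR^d$.

\begin{prop}\label{heat}
If $\EE\|\xi\|_{d+2,1}<\infty$, then $u$ has a continuous modification, and
\[
\EE\sup_{t\ge0,\,x\in\RR^d}|u(t,x)|\le C_d\,\EE\|\xi\|_{d+2,1}.
\]
There is a field with one nonzero component such that $\|\xi\|_{d+2,q}$ is deterministic and finite for every $q>1$, while $u(\cdot,0)$ is almost surely unbounded on the rational points of $[0,1]$.
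\end{prop}

\section{Proof of Theorem \ref{dom}}\label{pdom}
Write $\osc_JM=\sup_{u,v\in J}|M_u-M_v|$. For $j\in\mathbf Z$ and $s\in\RR$, put $h_j=2^{-j}$ and
\[
O_j(s)=h_j^{-1/2}\osc_{[s-h_j,s]}M,\qquad a_j(s)=\Big(\frac1{h_j}\int_{s-h_j}^s\xi_u^2du\Big)^{1/2},\qquad m_s=\sup_ja_j(s).
\]
The obvious candidate for $g$ is $\sup_jO_j$, but it is already infinite for Brownian motion, by the law of the iterated logarithm. We therefore keep only the oscillations that exceed a threshold $B_j$ determined by the earlier part of the bracket:
\begin{equation}\label{g}
b_j(s)=a_j(s-h_j),\qquad B_j(s)=\sum_{i\le j}2^{\eps(j-i)}b_i(s),\qquad g_s=m_s+\sup_jO_j(s)\one_{\{O_j(s)>B_j(s)\}} .
\end{equation}
The sum is finite because $b_i(s)=0$ when $h_i\ge s$, and $B_j(s)$ is $\FF_{s-h_j}$-measurable. The process $g$ is progressively measurable and vanishes for $s\le0$. Its value at $s$ depends only on the paths of $M$ and $\langle M\rangle$ up to time $s$. Note that
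\begin{equation}\label{bm}
b_i(s)\le2m_u\qquad\text{whenever }s-h_i\le u\le s+2h_i ,
\end{equation}
since then $[s-2h_i,s-h_i]\subset[u-4h_i,u]$.

The first lemma shows that the discarded oscillations are paid for by $m$.

\begin{lem}\label{path}
Fix $t>0$ and put $J_j=[t-h_j,t-h_{j+1}]$. Then
\[
\osc_{J_j}M\le C\,h_j^{1/2-\eps}\int_{h_{j+2}}^\infty r^{\eps-1}g_{t-r}\,dr .
\]
\end{lem}
\begin{proof}
Let $G_i$ be the average of $g$ over $J_i$. For $s\in J_{j+1}$ we have $J_j\subset[s-h_j,s]$, so
\[
h_j^{-1/2}\osc_{J_j}M\le O_j(s)\le g_s+B_j(s).
\]
For $i\le j$, inequality \eqref{bm} applies to every $u\in J_i$ and gives $b_i(s)\le2G_i$. Averaging over $s\in J_{j+1}$, we obtain
\[
h_j^{-1/2}\osc_{J_j}M\le2\sum_{i\le j+1}(h_i/h_{j+1})^\eps\,G_i .
\]
It remains to use $h_i^\eps G_i\le2\int_{h_{i+1}}^{h_i}r^{\eps-1}g_{t-r}dr$.
\end{proof}

The second lemma shows that few oscillations are kept.

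\begin{lem}\label{dist}
Let $n>2$ and $\Psi(x)=\min(x^2,x^n)$. For every $\lambda>0$ and every stopping time $\tau$,
\begin{equation}\label{master}
\EE\,|\{s\le\tau:\ g_s>2\lambda\}|\le C_{\eps,n}\,\EE\int_0^\tau\Psi(|\xi_s|/\lambda)\,ds .
\end{equation}
\end{lem}
\begin{proof}
Stopping $M$ at $\tau$ does not change $g$ on $[0,\tau]$, so we may take $\tau=\infty$. Fix $s$ and drop it from the notation. If $g>2\lambda$, then either $m>\lambda$, or $O_j>\lambda\vee B_j$ for some $j$.

As $B_j$ is $\FF_{s-h_j}$-measurable, the process
\[
N_u=\frac{M_u-M_{s-h_j}}{h_j^{1/2}(\lambda\vee B_j)},\qquad s-h_j\le u\le s,
\]
is a continuous local martingale with $\langle N\rangle_s=a_j^2/(\lambda\vee B_j)^2$. Stop it when its bracket reaches $1$ and apply the classical BDG inequality of order $2n$. With $D_j=a_j+B_j$, this gives
\begin{equation}\label{one}
\PP(O_j>\lambda\vee B_j)\le\PP\big(\sup|N|>\tfrac12\big)\le C\,\EE\big[\langle N\rangle_s^n\wedge1\big]\le C\,\EE\Big(\frac{m\wedge D_j}{\lambda\vee D_j}\Big)^{2n}.
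\end{equation}
In the last step we used $a_j\le m\wedge D_j$ and $\max(a_j,B_j,\lambda)\ge\frac12(\lambda\vee D_j)$.

The key point is that $D_j$ grows geometrically, whatever $\xi$ is. Indeed $2a_j^2=a_{j+1}^2+b_{j+1}^2$, so
\[
D_{j+1}=a_{j+1}+b_{j+1}+2^\eps B_j\ge\sqrt2\,a_j+2^\eps B_j\ge2^\eps D_j .
\]
Suppose that $0<m<\infty$. At most $C(1+|\log(m/\lambda)|)$ of the $D_j$ lie between $m$ and $\lambda$. For these, the ratio in \eqref{one} equals $1\wedge(m/\lambda)$, and on either side of this range it decays geometrically. Therefore
\[
\sum_j\Big(\frac{m\wedge D_j}{\lambda\vee D_j}\Big)^{2n}\le C\Big(1\wedge\frac m\lambda\Big)^{2n}\Big(1+\Big|\log\frac m\lambda\Big|\Big)\le C\psi(m/\lambda),\qquad\psi(x)=\min(x,x^n).
\]
The bound by $C\psi(m/\lambda)$ is trivial if $m$ is $0$ or $\infty$. We have shown that $\PP(g_s>2\lambda)\le C\,\EE\psi(m_s/\lambda)$ for every $s$.

We now integrate in $s$. The Hardy--Littlewood maximal inequality, applied to $\xi^2\one_{\{|\xi|>y/2\}}$, gives $|\{m>y\}|\le Cy^{-2}\int\xi_s^2\one_{\{|\xi_s|>y/2\}}ds$. Hence
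\begin{align*}
\int_0^\infty\psi(m_s/\lambda)ds&=\int_0^\infty\psi'(x)\,|\{m>\lambda x\}|\,dx\\
&\le C\int_0^\infty\frac{\xi_s^2}{\lambda^2}\int_0^{2|\xi_s|/\lambda}\frac{\psi'(x)}{x^2}\,dx\,ds\le C\int_0^\infty\Psi(|\xi_s|/\lambda)ds .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{dom}]
(i) For any interval $J\subset J_j$, integration by parts gives
\[
\Big|\int_Jk(t-s)dM_s\Big|\le C\osc_{J_j}M\int_{h_{j+1}}^{h_j}\big(|k(h)|+h|k'(h)|\big)\frac{dh}h .
\]
Insert Lemma \ref{path}, sum over the $j$ with $h_{j+1}<\delta$, and exchange the integrals. For $0<\delta'<\delta\le\infty$ we get
\begin{equation}\label{trunc}
\Big|\int_{t-\delta}^{t-\delta'}k(t-s)dM_s\Big|\le C\int_0^tr^{\eps-1}g_{t-r}\int_0^{\min(4r,2\delta)}\frac{|k(h)|+h|k'(h)|}{h^{1/2+\eps}}\,dh\,dr .
\end{equation}
If the right side of \eqref{gen} is finite, this tends to $0$ with $\delta$ by dominated convergence, so the limit exists. Taking $\delta=\infty$ gives \eqref{gen}. For $k(r)=r^\alpha$ and $\eps<H$ one has $k^\sharp(r)=Cr^{H-1}$.

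(ii) Fix $n>p$ and put $\theta=q/p\le1$. We use Lenglart's inequality \cite[Proposition IV.4.7]{ry}: if $U$ and $U'$ are continuous adapted increasing processes starting from $0$, and $\EE U_\tau\le\EE U'_\tau$ for all stopping times, then $\EE U_\tau^\theta\le C_\theta\,\EE(U'_\tau)^\theta$. Apply it to \eqref{master} with $\lambda=2^i$. With $d_l=|\{s\le\tau:|\xi_s|>2^l\}|$, the subadditivity of $x^\theta$ gives
\[
\EE\,|\{s\le\tau:g_s>2^{i+1}\}|^\theta\le C\sum_{l\in\mathbf Z}\Psi(2^{l-i})^\theta\,\EE d_l^\theta .
\]
Multiply by $2^{iq}$ and sum over $i\in\mathbf Z$. By \eqref{lor},
\[
\EE\|g\|_{p,q;\tau}^q\le C\sum_{i\in\mathbf Z}\big(2^{-ip}\Psi(2^i)\big)^\theta\ \sum_{l\in\mathbf Z}2^{lq}\,\EE d_l^\theta .
\]
The first series converges because $2<p<n$, and the second is at most $C\,\EE\|\xi\|_{p,q;\tau}^q$.
\end{proof}

\section{Proof of Theorem \ref{bern}}\label{pbern}
\subsubsection*{Continuity and the first moment}
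Take $\eps=H/2$ in Theorem \ref{dom}. Since $I^Hg(t)\le\|g\|_{\beta,1;t}$ and $\beta>2$, we have
\begin{equation}\label{L1}
\EE\oX_\tau\le C_0\,\EE\Gamma_\tau
\end{equation}
for every stopping time $\tau$, where $C_0$ depends only on $\alpha$. The process $\Gamma$ is adapted, and it is continuous by dominated convergence in \eqref{lor}. Localizing \eqref{size} with $\tau_n=n\wedge\inf\{t:\Gamma_t\ge n\}$, we see that $\|g\|_{\beta,1;T}<\infty$ almost surely for every $T$. By \eqref{trunc},
\[
\sup_{t\le T}\Big|X_t-\int_0^{t-\delta}(t-s)^\alpha dM_s\Big|\le C\int_0^Tr^{\eps-1}(r\wedge\delta)^{H-\eps}(g\one_{[0,T]})^*(r)\,dr ,
\]
which tends to $0$ with $\delta$. So $X$ is continuous.

\subsubsection*{The deviation bound}
We apply \eqref{L1} under another probability. Let $\tau\le\tau_n$ be a stopping time, let $\theta,K>0$, and put
\[
F=\theta(\oX_\tau\wedge K-C_0\Gamma_\tau)-\tfrac12\theta^2V_\tau,\qquad d\QQ=\frac{e^F}{\EE e^F}\,d\PP .
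\]
The variable $F$ is bounded, so the density process $Z$ is bounded away from $0$ and $\infty$. By the Kunita--Watanabe inequality, $d\langle Z,M\rangle=Z_-\zeta\,d\langle M\rangle$ for a predictable $\zeta$ such that $R=\int_0^\infty\zeta^2d\langle M\rangle$ is integrable. By Girsanov's theorem, $M'=M-\int\zeta\,d\langle M\rangle$ is a continuous $\QQ$-local martingale with the same bracket as $M$.

The variable $U=\int_0^\infty\zeta\,dM-R/2$ satisfies $\EE e^U\le1$ and $\EE_\QQ U=\EE_\QQ R/2$. Jensen's inequality gives $\EE_\QQ[U-\log Z_\infty]\le\log\EE e^U\le0$, that is,
\begin{equation}\label{ent}
\log\EE e^F\le\EE_\QQ[F-R/2].
\end{equation}
Let $X'$ be the fractional martingale of $M'$. By the Cauchy--Schwarz inequality, $|X_t-X'_t|\le(V_\tau R)^{1/2}$ for $t\le\tau$. Hence
\[
\theta\oX_\tau\le\theta\,\overline{X'}_\tau+\tfrac12\theta^2V_\tau+R/2 .
\]
So the right side of \eqref{ent} is at most $\theta\,\EE_\QQ[\overline{X'}_\tau-C_0\Gamma_\tau]$, which is nonpositive by \eqref{L1} under $\QQ$. Letting $K\to\infty$, we obtain
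\[
\EE\exp\big(\theta(\oX_\tau-C_0\Gamma_\tau)-\tfrac12\theta^2V_\tau\big)\le1 .
\]
Choose $\theta=u/v$ and $\tau=\tau_n\wedge\inf\{t:\oX_t\ge C_0\Gamma_t+u\}$. As $V$ is nondecreasing, Markov's inequality gives \eqref{tail} when $n\to\infty$.

\subsubsection*{Higher moments}
By stopping and monotone convergence, we may assume that $\tau=\infty$ and that $\Gamma_\infty$ is bounded. If $\Gamma_\infty\le\gamma$ for a constant $\gamma$, then \eqref{GV} and \eqref{tail} give $\|\oX_\infty\|_{L^{2p}(\Omega)}\le C\sqrt p\,\gamma$.

For $l\in\mathbf Z$, let $\sigma_l=\inf\{t:\Gamma_t>2^l\}$ and let $X^l$ be the fractional martingale of $M_{\cdot\wedge\sigma_{l+1}}-M_{\cdot\wedge\sigma_l}$. This local martingale vanishes outside $\{\Gamma_\infty>2^l\}$. So it remains a local martingale, with the same bracket, after conditioning on that event. The previous bound with $\gamma=2^{l+1}$ then gives
\[
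\EE\big(\overline{X^l}_\infty\big)^{2p}\le(C\sqrt p\,2^l)^{2p}\,\PP(\Gamma_\infty>2^l).
\]
Summing over $l$, we find that $S=\sup_l2^{-l/2}\overline{X^l}_\infty$ satisfies $\EE S^{2p}\le2(C\sqrt p)^{2p}\,\EE\Gamma_\infty^p$. By \eqref{L1}, the contribution of $M_{\cdot\wedge\sigma_l}$ to $\oX_\infty$ tends to $0$ in $L^1$ as $l\to-\infty$. Hence
\[
\oX_\infty\le\sum_{l:\,2^l<\Gamma_\infty}\overline{X^l}_\infty\le4S\,\Gamma_\infty^{1/2},
\]
and \eqref{bdg} follows from the Cauchy--Schwarz inequality.\qed

\section{Proof of Theorem \ref{conv}}\label{pconv}
Fix $\rho\in(0,\frac18]$ and put $\delta_i=T\rho^{i+1}$. Define stopping times by $T_0=0$ and
\[
T_{i+1}=T_i+w_i\delta_i,\qquad w_i=\begin{cases}2&\text{if }W_{T_i+\delta_i}>W_{T_i},\\3&\text{otherwise.}\end{cases}
\]
Their limit satisfies $T_\infty-T_i\le4\delta_i$, and in particular $T_\infty<T$. The noise will act on the intervals $(T_i,T_i+\delta_i]$. We observe the process on the intervals $\Delta_n=[T_{n+1}-\delta_{n+1},T_{n+1}]$.

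\begin{lem}\label{steer}
Let $\varphi\in C^1(0,\infty)$ be strictly decreasing. If $\rho$ is small enough, depending only on $\varphi$, there are i.i.d.\ square integrable variables $Y_i$ with mean $\mu>0$, whose law does not depend on $T$, such that
\[
\delta_i^{-1/2}\int_{T_i}^{T_i+\delta_i}\varphi\Big(\frac{t-s}{\delta_i}\Big)dW_s\ge Y_i\qquad\text{for all }0\le i\le n\text{ and }t\in\Delta_n .
\]
If $\sigma_i\in[0,1]$ are numbers with $\sum\sigma_i=\infty$, then $\sum_{i\le n}\sigma_iY_i\to\infty$ almost surely.
\end{lem}
\begin{proof}
By the strong Markov property, the processes $Z^i_v=\delta_i^{-1/2}(W_{T_i+v\delta_i}-W_{T_i})$, $0\le v\le1$, are independent Brownian motions, and $w_i$ is a function of $Z^i_1$. For $x>1$ let $U_i(x)=\int_0^1\varphi(x-v)dZ^i_v$, a pathwise integral which is continuous in $x$. The left side of the inequality is $U_i(x)$ with $x=(t-T_i)/\delta_i$, and $x-w_i=(t-T_{i+1})/\delta_i\in[-\rho,4\rho]$. So we may take
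\[
Y_i=\min_{|x-w_i|\le4\rho}U_i(x).
\]
Integration by parts gives $|Y_i|\le C\sup|Z^i|$, uniformly in $\rho$. Since $\EE[U_i(x)\,|\,Z^i_1]=Z^i_1\int_0^1\varphi(x-v)dv$, dominated convergence yields
\[
\lim_{\rho\to0}\EE Y_i=\EE U_i(w_i)=\frac1{\sqrt{2\pi}}\int_0^1\big(\varphi(2-v)-\varphi(3-v)\big)dv>0 .
\]
For the last assertion put $s_n=1+\sum_{i\le n}\sigma_i$. Then $\sum\sigma_i^2/s_i^2\le\sum\sigma_i/s_i^2<\infty$. By Kolmogorov's criterion and Kronecker's lemma, $s_n^{-1}\sum_{i\le n}\sigma_iY_i\to\mu$ almost surely.
\end{proof}

\subsubsection*{Cases (i) and (ii): adapted integrands}
Apply Lemma \ref{steer} with $\varphi(x)=x^\alpha$. Given numbers $\kappa_i\ge0$ with $\sum\kappa_i^2\delta_i<\infty$, put
\begin{equation}\label{xi}
\xi=\sum_{i\ge0}\kappa_i\one_{(T_i,T_i+\delta_i]},\qquad\sigma_i=\kappa_i\delta_i^H .
\end{equation}
The terms with $i>n$ do not affect $X$ on $\Delta_n$, so
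\begin{equation}\label{gain}
X_t\ge\sum_{i\le n}\sigma_iY_i\qquad\text{for all }t\in\Delta_n .
\end{equation}

Choose $\kappa_i=f(2\delta_i)$. If $i$ is the first index with $\kappa_i>y$, then $|\{\xi>y\}|\le2\delta_i\le|\{f>y\}|$. Hence $\xi$ is admissible. Since $f(r)\le\kappa_i$ for $2\delta_i\le r<2\delta_{i-1}\wedge T$, and $\delta_{-1}=T$, we have
\begin{equation}\label{sum}
\sum_{i\le n}\sigma_i\ge c\int_{2\delta_n}^Tr^{H-1}f(r)\,dr .
\end{equation}
Given $t\in(0,T)$, let $n\ge0$ be the first index with $2\delta_n\le t$. For $\eta=\rho^2/2$ we have $\eta t<\delta_{n+1}=|\Delta_n|$. So \eqref{gain} gives $(X\one_{[0,T]})^*(\eta t)\ge\sum_{i\le n}\sigma_iY_i$. Taking expectations and using \eqref{sum} proves (i).

If $f\notin L^{\beta,1}$, then $\sum\sigma_i=\infty$ by \eqref{sum}. Replace $\kappa_i$ by $\kappa_i\wedge\delta_i^{-H}$. The integrand is still admissible, the series still diverges, and now $\sigma_i\le1$. So the right side of \eqref{gain} tends to infinity almost surely, which proves (ii).

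\subsubsection*{Case (iii): deterministic integrands}
If $f\notin L^{\beta,2}$, take $\xi_s=f(T-s)$ on $(0,T)$. Then $X_t$ is Gaussian with variance at least $\int_{T-t}^Tr^{2H-1}f(r)^2dr$. This tends to infinity as $t\uparrow T$, so no modification is bounded.

Conversely, let $\xi\in L^{\beta,2}$ be deterministic. The function $m$ of Section \ref{pdom} is then deterministic, and $|\xi|\le m$ almost everywhere. As $m\le g$, \eqref{size} gives $\|m\|_{\beta,2}\le C\|\xi\|_{\beta,2}$. Let $s<t$ and $h=t-s$. Since $0\le r^\alpha-(r+h)^\alpha\le r^\alpha\min(1,h/r)$,
\[
\EE(X_t-X_s)^2\le\int_s^t(t-u)^{2H-1}\xi_u^2du+\sum_ih_i^{2H}\min(1,h/h_i)^2\,b_i(s)^2 .
\]
For $h_i\le h$, we square \eqref{bm} and average it over $u\in[s+h_i/2,s+h_i]$. For $h_i>h$, it gives $b_i(s)\le2\inf_{[s,t]}m$. The sum is therefore at most $C\int_s^t(u-s)^{2H-1}m_u^2du$, and
\[
\EE(X_t-X_s)^2\le C\,\|m\one_{[s,t]}\|_{\beta,2}^2 .
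\]
Put $\phi(t)=\|m\|_{\beta,2;t}^\beta$, a continuous nondecreasing function. The second formula in \eqref{lor} and the reverse Minkowski inequality with exponent $2/\beta<1$ give $\|m\one_{[s,t]}\|_{\beta,2}^\beta\le\phi(t)-\phi(s)$. Thus $X$ is a centered Gaussian process with
\[
\|X_t-X_s\|_{L^2(\Omega)}\le C\big(\phi(t)-\phi(s)\big)^H .
\]
By Dudley's entropy theorem it has a continuous modification, and $\EE\oX_T\le C\phi(T)^H\le C\|f\|_{\beta,2}$.\qed

\section{Proof of Proposition \ref{lln}}\label{plln}
By homogeneity, we may assume $|\xi|\le1$ in the first assertion, and it suffices to prove the second for one value of $K>0$.

\subsubsection*{The case $\alpha<0$}
Apply \eqref{var} with $t=e^n$, $x=\sqrt n$ and $a=e^l$ for $l=0,\dots,n$. As $\sum(n+1)e^{-n}<\infty$, the Borel--Cantelli lemma shows that almost surely, for all large $t$,
\[
\oX_t\le C(1\vee A_t)^H(\log t)^{1-H}.
\]
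This proves the first assertion.

For the second, let $N_n=2^{2^n}$ and $t_n=\rho^{-N_n}$, $n\ge1$. Let $\xi^n$ be the integrand \eqref{xi} built with $T=t_n$ and started at time $t_n$ instead of $0$, with $\sigma_i=1$ for $i<N_n$ and $\sigma_i=0$ otherwise. It is supported in $[t_n,2t_n]$, and $0\le\xi^n\le1$ because $\delta_i\ge1$ for $i<N_n$. Moreover $\int(\xi^n)^\beta=N_n$, and $\|\xi^n\|_{\beta,1}\le CN_n$ by \eqref{lor}. Put $\xi^0_s=(1+s)^{-H}$ and $\xi=\sum_{n\ge0}\xi^n$. Then
\[
0\le\xi\le2,\qquad A_t\ge\log t,\qquad A_{2t_n}\le CN_n .
\]
Let $X^n$ be the fractional martingale with integrand $\xi^n$. By \eqref{gain},
\[
\oX_{2t_n}\ge\mu N_n-R_n,\qquad R_n=\Big|\sum_{i<N_n}(Y_i^n-\mu)\Big|+\overline{X^0}_{2t_n}+\sum_{1\le l<n}\overline{X^l}_\infty ,
\]
where the $Y^n_i$ are the variables of Lemma \ref{steer} for $\xi^n$. Each of the three terms has expectation at most $C\sqrt{N_n}$. This holds for the first by independence, for the second by Theorem \ref{conv}(iii), and for the third by \eqref{L1}, since $N_{n-1}=\sqrt{N_n}$. Hence $\sum\EE R_n/N_n<\infty$, and $\liminf_n\oX_{2t_n}/A_{2t_n}>0$ almost surely. In this example even the weak law fails.

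\subsubsection*{The case $\alpha>0$}
This case is elementary. We have $X_t=\alpha\int_0^t(t-s)^{\alpha-1}M_sds$, so $\oX_t\le t^\alpha\sup_{s\le t}|M_s|$. Also $\langle M\rangle_t\le A_t\le t$, because $\beta<2$. The law of the iterated logarithm for the time-changed Brownian motion $M$ gives $\oX_t=O\big(t^\alpha+\sqrt{\ell(t)A_t}\,\big)$ almost surely, and the first assertion follows.

Since $\ell'(t)\to0$, there is a set $E$ with $|E\cap[0,t]|=\ell(t)+O(1)$ for large $t$. Take $\xi=\one_E$ and $t_n=n^n$. The variables $G_n=\int_{t_{n-1}}^{t_n}(t_n-s)^\alpha\xi_sdW_s$ are independent and Gaussian. For large $n$,
\[
\EE G_n^2\ge(t_n/2)^{2\alpha}(A_{t_n/2}-A_{t_{n-1}})\ge c\,\frac{\ell(t_n)^2}{\log n},\qquad
\EE(X_{t_n}-G_n)^2\le t_n^{2\alpha}A_{t_{n-1}}\le C\,\frac{\ell(t_n)^2}{n^{2\alpha}} .
\]
By the two Borel--Cantelli lemmas, almost surely $G_n\ge\sqrt c\,\ell(t_n)$ infinitely often, while $X_{t_n}-G_n=o(\ell(t_n))$. Hence $\limsup\oX_t/A_t>0$.\qed

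\section{Proof of Proposition \ref{heat}}\label{pheat}
Suppose first that $\xi$ is elementary: it has finitely many nonzero components, each a finite sum of products of a bounded adapted step process with bounded time support and a function in $C_c^\infty(\RR^d)$. Integration by parts in \eqref{mild} shows that $u$ is continuous.

Fix $\eps<1/(d+2)$. For each $y$, let $g(\cdot,y)$ be the process \eqref{g} of the martingale $M^y=\sum_n\int\xi^n(s,y)dW^n_s$. The explicit formula shows that $g$ is jointly measurable. We integrate \eqref{master} over $y$ and repeat the proof of Theorem \ref{dom}(ii) with space-time measures. This gives
\begin{equation}\label{gheat}
\EE\|g\|_{d+2,1}\le C\,\EE\|\xi\|_{d+2,1}.
\end{equation}
By Fubini's theorem, $u(t,x)=\lim_{\delta\downarrow0}\int_{\RR^d}\int_0^{t-\delta}p_{t-s}(x-y)\,dM^y_s\,dy$. Apply \eqref{trunc} to $k(h)=p_h(x-y)$. For all $(t,x)$ we obtain
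\[
|u(t,x)|\le C\int_0^t\!\!\int_{\RR^d}\mathcal K(t-s,x-y)\,g(s,y)\,dy\,ds,\qquad
\mathcal K(r,z)=r^{\eps-1}\int_0^{4r}h^{-\frac{d+1}2-\eps}e^{-|z|^2/4h}dh .
\]
We have $\mathcal K(r,z)=r^{-(d+1)/2}\mathcal K(1,z/\sqrt r)$ and $\mathcal K(1,w)\le C|w|^{1-d-2\eps}e^{-|w|^2/32}$. Therefore
\[
|\{\mathcal K>\lambda\}|=C\lambda^{-\frac{d+2}{d+1}}\int_{\RR^d}\mathcal K(1,w)^{\frac{d+2}{d+1}}dw ,
\]
and the integral is finite by the choice of $\eps$. Thus $\mathcal K^*(r)\le Cr^{1/(d+2)-1}$, and $\sup|u|\le C\|g\|_{d+2,1}$. Together with \eqref{gheat}, this proves the inequality for elementary fields.

Elementary fields are dense for the norm $\EE\|\cdot\|_{d+2,1}$: truncate $\xi$ in size and support, and then approximate it in $L^{d+3}(\Omega\times\RR_+\times\RR^d)$ within a fixed bounded space-time box. It remains to identify the limit of the solutions with \eqref{mild}. If $|\xi|\le\one_E$, then $|p_{t-s}*\xi(s,\cdot)|\le1$. Splitting at $t-s=|E|^{2/(d+2)}$ gives
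\[
\int_0^t|p_{t-s}*\xi(s,\cdot)|^2(x)\,ds\le\int_0^t\big(p_{t-s}*\one_E(s,\cdot)\big)(x)\,ds\le C|E|^{2/(d+2)}.
\]
For a general field, write $|\xi|=\int_0^\infty\one_{\{|\xi|>\lambda\}}d\lambda$. Minkowski's inequality then bounds the left side by $C\|\xi\|_{d+2,1}^2$. So at each $(t,x)$ the integral \eqref{mild} exists and, as an element of $L^1(\Omega)$, depends continuously on $\xi$. This proves the first assertion.

For the second, apply Lemma \ref{steer} with $T=1$ and $\varphi(x)=\int_{|z|\le1}p_x(z)dz$. Put $\sigma_i=1/(i+1)$ and
\[
\xi(s,y)=\sum_{i\ge0}\sigma_i\,\delta_i^{-1/2}\,\one_{(T_i,T_i+\delta_i]}(s)\,\one_{\{|y|^2\le\delta_i\}} .
\]
The rearrangement of $\xi$ is deterministic. For $1<q\le d+2$, formula \eqref{lor} gives $\|\xi\|_{d+2,q}^q\le C\sum\sigma_i^q<\infty$, and larger $q$ follow by inclusion. For $t\in\Delta_n$,
\[
u(t,0)=\sum_{i\le n}\sigma_i\,\delta_i^{-1/2}\int_{T_i}^{T_i+\delta_i}\varphi\Big(\frac{t-s}{\delta_i}\Big)dW_s\ge\sum_{i\le n}\sigma_iY_i ,
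\]
which tends to infinity almost surely.\qed

\end{document}
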